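# Random Parameter Noise Makes Shallow ReLU Networks Easy to Maximize Exactly in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Exponential Time Hypothesis (ETH), exact verification of a one-hidden-layer ReLU network with $N$ neurons and $d$ inputs takes time $N^{\Theta(d)}$ in the worst case. We show that Gaussian parameter noise removes $d$ from the exponent of $N$, if a small probability of error is allowed. Take any fully connected one-hidden-layer network with coefficients in $[-1,1]$. Add independent, unclipped Gaussian noise of standard deviation $\sigma\le1$ to every coefficient, and round to at least $4\log_2N$ bits. For fixed $d$ and $p,\gamma>0$, a deterministic algorithm with $O(\sigma^{-O(d)}N^{1+p+\gamma})$ operations finds an exact global maximizer over a given box in $[0,1]^d$, with probability at least $1-N^{-p}$. It does not certify optimality. A second algorithm is sound and complete, and takes $O(\sigma^{-O(d)}N^{d/4+1+\gamma})$ expected operations.

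Under randomized ETH, the dependence on $\sigma$ in the first bound is optimal up to the constant in the exponent, and two hidden layers require time $N^{\Omega(d)}$ at every fixed noise level. If instead the base weights are at most the inverse fan-in and the noise is a fixed multiple of the usual initialization scale, an exact maximizer can be found with high probability in almost linear time at every fixed depth and dimension. The proofs compare two local quantities: the distance from the perturbed network to a polynomial, and the height of a peak that a small shift of its output weights can create.

## 1 Introduction

To verify a ReLU network on a box is to decide whether its maximum there exceeds a threshold. The problem is NP-hard (Katz et al., 2017; Sälzer and Lange, 2021). Many networks used in control have few inputs and many neurons, so it is natural to ask how much a small input dimension $d$ helps. With one hidden layer of width $N$, one can inspect all $O(N^d)$ vertices of the activation arrangement. Froese et al. (2026) proved that the problem is W[1]-hard in $d$ and that, under ETH, the exponent must grow linearly with $d$.

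Soltanalian (2026) asked whether the hardness of verification comes from finely tuned parameters. He showed that it survives a constant amount of Gaussian parameter noise. His hard networks have unboundedly many inputs, and he notes that the argument leaves fixed input dimension aside.

We show that in fixed dimension noise has a large effect. For every bounded, fully connected base network with one hidden layer, any fixed positive noise level lowers the exponent of $N$ from $\Theta(d)$ to almost one. The algorithm returns an exact maximizer of the perturbed rational network, with high probability over the noise. This happens although noise does not thin out the arrangement. At fixed noise, any $d$ activation hyperplanes meet in the unit cube with probability bounded away from zero, so the expected number of vertices is $\Theta(N^d)$.

**The step beyond vertex enumeration.** Treat the noise level as a constant. About $N\delta$ activation hyperplanes cross a cube of side $\delta$. Each corresponding neuron departs from an affine function by about $\delta$, so linear bounds have error $N\delta^2$. The mean of these departures is smooth, and a polynomial of constant degree absorbs it. What remains is a centered sum of size $\delta\sqrt{N\delta}$.

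Now shift the output weights of the same $N\delta$ neurons by a vector of unit length. After a linear correction, this creates a peak at the cube whose height is also $\delta\sqrt{N\delta}$. A short shift changes Gaussian probabilities very little. Hence a cube is not much more likely to be nearly optimal than to lie next to the true maximizer. Few cubes can lie next to the maximizer, so few cubes need to be kept at each scale.

**What is proved.**

1. **Exact maximization in almost linear time.** For one hidden layer, $O(\sigma^{-O(d)}N^{1+p+\gamma})$ operations find an exact maximizer with probability at least $1-N^{-p}$.

2. **A sound and complete verifier.** In the same model, ordinary input-splitting branch-and-bound is always correct and takes $O(\sigma^{-O(d)}N^{d/4+1+\gamma})$ expected operations.

3. **Every fixed depth under fan-in scaling.** If base weights and noise are scaled by fan-in and the noise level is fixed, an exact maximizer is found with high probability in time almost linear in the number of parameters.

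4. **Lower bounds.** Under randomized ETH, the exponent grows linearly with $d$ again if the noise is polynomially small in $N$. The same holds if the network has two hidden layers and the noise is not scaled by fan-in. Both bounds apply to algorithms that may err.

In items 1 and 3, an *unsafe* answer comes with a witness and is always right. A *safe* answer has no certificate, and the probability of a wrong answer is at most $N^{-p}$.

## 2 Model and main results

A fully connected network with $L$ hidden layers of width $N$ computes
$$
y^0(x)=x,\qquad z^i=W^iy^{i-1}+b^i,\qquad y^i=\operatorname{ReLU}(z^i),\qquad g(x)=a_0+\langle a,y^L(x)\rangle .
$$
Let $S$ be its number of parameters. An adversary chooses base parameters, written with bars, and a nonempty rational box $X\subseteq[0,1]^d$. Every parameter, including those equal to zero, then receives independent noise in one of two ways.

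- **Absolute noise.** All base parameters lie in $[-1,1]$. Each receives $\mathcal N(0,\sigma^2)$ noise, where $0<\sigma\le1$.
- **Fan-in noise.** A hidden or output unit with $n$ incoming weights has base weights in $[-1/n,1/n]$ and base bias in $[-1,1]$. Its weights receive $\mathcal N(0,\sigma^2/n)$ noise and its bias receives $\mathcal N(0,\sigma^2)$ noise.

From now on $g$ is the perturbed network. Rounding its parameters to the nearest multiples of $2^{-B}$, where $B\ge(L+3)\log_2N$, gives the network $\tilde g$. An algorithm receives $\tilde g$, $X$ and the rational number $\sigma$. It does not see the base network. The instance is *safe* for a threshold $\tau$ if $\max_X\tilde g\le\tau$, so an exact maximizer settles all thresholds at once.

An *operation* is an arithmetic operation or comparison on rationals whose bit length is at most a constant times the larger of $B$ and the longest input number. In all theorems $d$ and the rationals $p,\gamma>0$ are fixed, and the constants in $O(\cdot)$ may depend on them.

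**Theorem 1 (Smoothed exact maximization).** There is an absolute constant $c$ such that the following holds for one hidden layer under absolute noise. A deterministic algorithm uses
$$
O\big(\sigma^{-cd}N^{1+p+\gamma}\big)
$$
operations and, for every base network and box, returns an exact maximizer of $\tilde g$ on $X$ with probability at least $1-N^{-p}$.

**Theorem 2 (Sound and complete verification).** In the setting of Theorem 1, a deterministic algorithm returns an exact maximizer on every input. For every base network and box, its expected number of operations is $O(\sigma^{-cd}N^{d/4+1+\gamma})$.

**Theorem 3 (Every fixed depth).** Fix $L\ge1$ and $\sigma>0$, and use fan-in noise. A deterministic algorithm uses $O(SN^{p+\gamma})$ operations and, for every base network and box, returns an exact maximizer with probability at least $1-N^{-p}$. The implied constant may depend on $L$ and $\sigma$.

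The zero base network in Theorem 3 gives a randomly initialized network with Gaussian weights and biases.

*Randomized ETH* asserts that, for some $\kappa>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{\kappa n})$.

**Theorem 4 (Lower bounds).** Assume randomized ETH. There is $c'>0$ for which neither of the following algorithms exists. In both cases the noise is absolute and $B=\lceil(L+3)\log_2N\rceil$, and the algorithm must decide safety with probability at least $2/3$ for every base network, box and threshold.

(a) An $O(N^{c'\alpha d})$-time algorithm for $L=1$ and $\sigma=2^{-\lceil\alpha\log_2N\rceil}$. Here $\alpha\in(0,1]$ is any fixed rational and $d$ is sufficiently large in terms of $\alpha$.

(b) An $O(N^{c'd})$-time algorithm for $L=2$, any fixed $\sigma\in(0,1]$, and sufficiently large $d$.

For one hidden layer, the exponent of $N$ can thus be made independent of $d$ when $\sigma=N^{-o(1)}$. Under randomized ETH it cannot when $\sigma\approx N^{-\alpha}$.

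**Remark (Comparison of models).** Soltanalian (2026) perturbs only the edges that are present, allows coarser rounding, and clips to $[-2,2]$. We require full connectivity and logarithmic precision. Clipping changes the input with probability at most $2Se^{-1/(2\sigma^2)}$, so Theorem 1 holds with clipping if this term is added to the failure probability. The term is $O(1/N)$ when $\sigma\le1/(2\sqrt{\ln N})$, and it equals $2Se^{-2^{21}}$ at his noise level $2^{-11}$.

## 3 A beam search and a Gaussian isolation lemma

### 3.1 Conventions

Fix a rational $\eta\in(0,1/20)$ and put
$$
\ell=\ln N,\qquad k=\lceil3/\eta\rceil .
$$
Let $R$ be a power of two with $N^\eta\le R\le N^{1/10}$. Implied constants may depend on $d,L,p,\eta$, except that those in exponents of $R$ are absolute. We assume that $N$ is large, so that $R$ exceeds any fixed power of $\ell$. Bounded $N$ is handled by enumerating all linear regions.

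An event has *overwhelming probability* if it fails with probability $N^{-\omega(1)}$, uniformly over the instances considered. Polynomially many such events can be intersected. In both models all parameters are $O(\ell)$ with overwhelming probability. Induction over the layers then shows that rounding moves the output and each preactivation by at most
$$
O(\ell^LN^L2^{-B})\le N^{-2}\qquad\text{on }[0,1]^d. \tag{1}
$$

A *cell* is a closed dyadic subcube of $[0,1]^d$ that meets $X$ and has side $\delta\in[1/N,R^{-2}]$. A *root* is a cell of side $R^{-2}$. There are at most $R^{2d}$ roots, $O(\ell)$ side lengths, and at most $N^d$ cells of each side. We write $q$ for the center of a cell $Q$. A neuron is *unstable on $Q$* if its preactivation in $\tilde g$ takes both positive and negative values on $Q$.

### 3.2 The algorithm

**Solve$(Q)$.** Process the layers in order, keeping a subdivision of $Q$ into polytopes on which all earlier layers are affine. Find the unstable neurons of the next layer by evaluating at the vertices. Give up if more than $R^2$ unstable neurons have been found in total. Otherwise split the polytopes along their hyperplanes. At the end, maximize $\tilde g$ on the intersection of each polytope with $X$ by enumerating vertices.

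Each layer multiplies the number of polytopes by $O(R^{2d})$, and each polytope has at most $R^2+2d$ defining inequalities. Thus Solve uses $SR^{O(dL)}$ operations. Unless it gives up, it returns an exact maximizer on $Q\cap X$.

**Score$(Q)$.** Interpolate $\tilde g$ at the equispaced grid of $(k+1)^d$ points of $Q$ by a polynomial of degree at most $k$ in each variable. Return the maximum of this polynomial on $Q\cap X$, to accuracy $N^{-2}$.

By quantifier elimination (Tarski, 1951), the statement that this maximum is at least $t$ is equivalent to a fixed quantifier-free formula in $t$, the coefficients and the box endpoints. We use that formula for $O(\ell)$ bisection steps on $[-N^{L+1},N^{L+1}]$. This interval contains the maximum whenever the parameters are $O(\ell)$. Score therefore uses $O(S)$ operations.

**Search.** Put $M=\lceil N^p\rceil R^{8d}$. For each root separately, start with the list containing that root and repeat the following steps until the list is empty.

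1. Run Solve on each listed cell. If it succeeds, record the maximizer and remove the cell.
2. Keep the $M$ remaining cells of highest score, or all of them if there are fewer.
3. Replace each kept cell by those of its $2^d$ dyadic children that are cells.

Output the recorded point with the largest value of $\tilde g$, or a corner of $X$ if nothing was recorded. On every input the number of operations is at most
$$
SN^pR^{O(dL)}. \tag{2}
$$

### 3.3 Three sufficient conditions

Write $y=y^L$. In both models $a\sim\mathcal N(\bar a,s^2I)$ independently of $y$, with $s=\sigma$ or $s=\sigma/\sqrt N$.

The analysis assigns to each root $U$ a deterministic number $\lambda\in[0,RN/2]$. For a cell of side $\delta$ in $U$, put
$$
m=\lambda\delta,
$$
and call the cell *coarse* if $m\ge R$. A coarse cell has side at least $2/N$, so those of its children that meet $X$ are cells. The analysis also assigns to each coarse cell a deterministic tolerance $\varepsilon\ge N^{-2}$, which depends only on $U$ and $\delta$. The algorithm uses neither $\lambda$ nor $\varepsilon$.

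- **(C1) Few unstable neurons.** Every cell that is not coarse has at most $R^2$ unstable neurons.
- **(C2) Approximation.** On every coarse cell, $g$ is uniformly within $\varepsilon$ of a polynomial of degree at most $k$.
- **(C3) Peaks.** For every coarse cell $Q\subseteq U$ there is a vector $v_Q$, determined by the hidden layers, such that $\|v_Q\|_2\le s/\ell$ and
$$
\langle v_Q,\,y(x)-y(x')\rangle>R\varepsilon
\quad\text{whenever } x\in Q,\ x'\in U,\ \|x'-q\|_\infty\ge R^5\delta .
$$

Call a coarse cell $Q\subseteq U$ *competitive* if
$$
\max_{Q\cap X}g\ge\max_{U\cap X}g-R\varepsilon .
$$

**Lemma 5 (Isolation).** Condition on hidden layers satisfying (C3). For each root and side length, the expected number of competitive cells is $O(R^{5d})$.

*Proof.* Write $g_a$ to show the dependence on the output weights. The output bias plays no role. Let $E_Q$ be the set of $a$ for which $Q$ is competitive. Let $F_Q$ be the set of $a$ for which every maximizer of $g_a$ on $U\cap X$ has sup-distance less than $R^5\delta$ from $q$.

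Suppose $a\in E_Q$, and let $x$ maximize $g_a$ on $Q\cap X$. For $x'\in U\cap X$ with $\|x'-q\|_\infty\ge R^5\delta$,
$$
g_{a+v_Q}(x)-g_{a+v_Q}(x')\ge-R\varepsilon+\langle v_Q,y(x)-y(x')\rangle>0 .
$$
Hence $E_Q+v_Q\subseteq F_Q$.

The ratio of the Gaussian densities at $a$ and at $a+v_Q$ is
$$
\exp\left(\frac{\langle a-\bar a,v_Q\rangle}{s^2}+\frac{\|v_Q\|_2^2}{2s^2}\right).
$$
The first term in the exponent is a centered Gaussian of standard deviation at most $1/\ell$. The second is at most $1/2$. The ratio is therefore at most $e^{3/2}<5$ outside an event of probability at most $e^{-\ell^2/2}$, and
$$
\mathbb P(E_Q)\le5\,\mathbb P(F_Q)+e^{-\ell^2/2}.
$$
A given $a$ lies in at most $(2R^5+1)^d$ of the sets $F_Q$ with side $\delta$. Summing over $Q$ gives the bound $5(2R^5+1)^d+N^de^{-\ell^2/2}$. ∎

The lemma makes no assumption on $\bar a$. In particular, the base network may be flat or have many tied maxima.

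**Proposition 6 (Correctness of the search).** If (C1)–(C3) hold with overwhelming probability, Search returns an exact maximizer with probability at least $1-N^{-p}$.

*Proof.* By Lemma 5 and Markov's inequality, the probability that some root has more than $M$ competitive cells of one side length is at most
$$
O(\ell R^{7d})/M+N^{-\omega(1)}=o(N^{-p}).
$$
Assume that this does not happen, that all parameters are $O(\ell)$, and that (C1) and (C2) hold.

The interpolation operator fixes polynomials of degree at most $k$, and its norm depends only on $d$ and $k$. By (1) and (C2), every coarse cell satisfies
$$
\operatorname{Score}(Q)=\max_{Q\cap X}g+O(\varepsilon).
$$

Let $x^\star$ maximize $\tilde g$ on $X$, and let $U$ be a root containing it. Suppose that a listed cell $Q^\star\subseteq U$ contains $x^\star$. If Solve succeeds on $Q^\star$, it records a global maximizer. Otherwise $Q^\star$ is coarse, by (C1). By (1),
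$$
\max_{Q^\star\cap X}g\ge\max_{U\cap X}g-2N^{-2}.
$$
Every listed cell that scores at least as high as $Q^\star$ thus comes within $O(\varepsilon)\le R\varepsilon$ of $\max_{U\cap X}g$, and is competitive. There are at most $M$ such cells. So $Q^\star$ is kept, and a child containing $x^\star$ is listed next. Since $m$ halves at each step, Solve eventually succeeds on a cell containing $x^\star$. ∎

## 4 One hidden layer under absolute noise

Let $R$ be the least power of two with
$$
\sigma R\ge N^\eta. \tag{3}
$$
If $R>N^{1/10}$, evaluate $\tilde g$ at all vertices in $X$ of the arrangement formed by the activation hyperplanes and the bounding hyperplanes of $X$. This takes $O(N^{d+1})=O(NR^{10d})$ operations. We may therefore assume $R\le N^{1/10}$, and hence $\sigma\ge N^{-1/10}$. No implied constant in this section depends on $\sigma$.

### 4.1 The local density of activation hyperplanes

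Write $z_j(x)=\langle w_j,x\rangle+b_j$. This is Gaussian with mean $\mu_j(x)=\langle\bar w_j,x\rangle+\bar b_j$ and standard deviation $\sigma\omega(x)$, where $\omega(x)=\sqrt{1+\|x\|_2^2}$.

Call neuron $j$ *tame* if the noise in each of $w_j,b_j,a_j$ is at most $\sigma\ell$ in every coordinate. All neurons are tame with overwhelming probability. A tame neuron satisfies
$$
|a_j|,\ \|w_j\|_\infty\le2\ell,\qquad |z_j(x)-z_j(q)|\le d\ell\delta\quad(x\in Q). \tag{4}
$$

Fix a root $U$ with center $u$. Call $j$ *near* if $|\mu_j(u)|\le(d+2)\ell\sigma$. This property does not depend on the noise. If $j$ is tame and not near, then throughout $U$,
$$
|z_j|\ge(d+2)\ell\sigma-dR^{-2}-(d+1)\ell\sigma>\sigma. \tag{5}
$$
For near $j$, let $\lambda_j$ be the density of $z_j(u)$ at zero. Define
$$
\lambda=\sum_{j\text{ near}}\lambda_j\le\frac{N}{\sigma\sqrt{2\pi}}\le\frac{RN}2,
\qquad
\varepsilon=R\delta\sqrt m .
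$$
On coarse cells $\varepsilon\ge R/N$.

**Lemma 7 (Density and counts).** For near $j$, $x\in U$ and $|t|\le2/R$, the density of $z_j(x)$ at $t$ lies in $[\lambda_j/2,2\lambda_j]$. With overwhelming probability, every cell has $O(\ell\max\{m,R\})$ unstable neurons. In particular (C1) holds.

*Proof.* The standardized argument $(t-\mu_j(x))/(\sigma\omega(x))$ is $O(\ell)$ at $(x,t)=(u,0)$. Over the stated range it changes by
$$
O\big((\sigma R)^{-1}+\ell R^{-2}\big)=o(1/\ell),
$$
by (3). Its square therefore changes by $o(1)$. Also $\omega(x)/\omega(u)=1+o(1)$. This proves the density bound.

By (1), (4) and (5), a tame neuron that is unstable on $Q$ is near and has $|z_j(q)|\le2d\ell\delta$. For near neurons these events are independent, and their probabilities sum to at most $8d\ell m$. A Chernoff bound gives the stated count with failure probability $e^{-\Omega(R)}$ per cell. ∎

### 4.2 A polynomial absorbs the mean

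**Lemma 8 (Approximation).** Condition (C2) holds with overwhelming probability.

*Proof.* Fix a coarse cell $Q$ and define
$$
r_j(x)=a_j\Big(\operatorname{ReLU}(z_j(x))-\mathbf 1\{z_j(q)>0\}\,z_j(x)\Big).
$$
The function $g-\sum_jr_j$ is affine. We treat the mean and the fluctuation of $\sum_jr_j$ separately.

Up to an affine function of $x$, the mean $\mathbb E r_j(x)$ equals
$$
\bar a_j\,\sigma\omega(x)\,\rho\!\left(\frac{\mu_j(x)}{\sigma\omega(x)}\right),
\qquad \rho(t)=\mathbb E\operatorname{ReLU}(t+Z),\quad Z\sim\mathcal N(0,1).
$$
We have $|\rho(t)|\le|t|+1$. The derivative $\rho'$ is the normal distribution function, so each derivative of $\rho$ of positive order is bounded. On the unit cube, $\mu_j/(\sigma\omega)$ and its derivatives of any fixed order are $O(1/\sigma)$. The chain and product rules show that the derivatives of $\mathbb Er_j$ of order $k+1$ are $O(\sigma^{-k})$. Since $\delta/\sigma\le1/R$, the degree-$k$ Taylor polynomial of $\sum_j\mathbb Er_j$ at $q$ has error
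$$
O(N\sigma^{-k}\delta^{k+1})=O(NR^{-k})=O(N^{-2})\qquad\text{on }Q .
$$

For the fluctuation, put $\hat r_j=r_j\mathbf 1\{j\text{ tame}\}$. By Cauchy–Schwarz, $|\mathbb Er_j(x)-\mathbb E\hat r_j(x)|=O(e^{-\ell^2/4})$.

If $r_j(x)\ne0$, then zero lies between $z_j(q)$ and $z_j(x)$. For $x\in Q$, (4) and (5) therefore give $|\hat r_j(x)|\le2d\ell^2\delta$. They also show that $\hat r_j(x)=0$ unless $j$ is near and $|z_j(q)|\le d\ell\delta$. By Lemma 7,
$$
\sum_j\operatorname{Var}\hat r_j(x)=O(\ell^5\delta^2m).
$$
The $\hat r_j(x)$ are independent, so Bernstein's inequality gives
$$
\mathbb P\left\{\Big|\sum_j\big(\hat r_j(x)-\mathbb E\hat r_j(x)\big)\Big|>\frac\varepsilon2\right\}
\le2\exp\left(-\Omega\Big(\min\Big\{\frac{R^2}{\ell^5},\frac{R\sqrt m}{\ell^2}\Big\}\Big)\right)=N^{-\omega(1)} .
$$
Apply this on a grid of mesh $N^{-4}$ in $Q$. The centered sum is $O(N\ell^2)$-Lipschitz, so the bound extends to all of $Q$ with additional error at most $N^{-2}$. When all neurons are tame, the total error is at most $\varepsilon/2+O(N^{-2})\le\varepsilon$. ∎

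### 4.3 A short shift creates a peak

We build the peak from the absolute values of preactivations that nearly vanish at $q$. Since $2\operatorname{ReLU}(z)=|z|+z$, this leaves an unwanted linear term. Neurons that are active on the whole root will cancel it exactly.

**Lemma 9 (Peaks).** Condition (C3) holds with overwhelming probability.

*Proof.* For a coarse cell $Q\subseteq U$, let
$$
J=\{j\text{ near}:|z_j(q)|\le\delta\},\qquad
A=\{j\text{ near}:1/R\le z_j(u)\le2/R\}.
$$
Lemma 7 gives $m\le\mathbb E|J|\le4m$ and $\mathbb E|A|\ge\lambda/(2R)\ge m$. A tame neuron in $A$ is active throughout $U$, since $d\ell R^{-2}<1/R$.

Conditional on $z_j(x)$, the vector $w_j$ is Gaussian with covariance
$$
\sigma^2\left(I-\frac{xx^\top}{\omega(x)^2}\right)\succeq\frac{\sigma^2}{d+1}I .
$$
Put $c_1=1/(4\sqrt{d+1})$. For any fixed unit vector $e$, the conditional probability that $|\langle w_j,e\rangle|\ge2c_1\sigma$ is at least $1/2$. Use this at $x=q$ for $J$ and at $x=u$ for $A$, and apply Chernoff bounds on a $1/N$-net of the unit sphere. For tame neurons, passing from the net to the sphere changes $\langle w_j,e\rangle$ by $O(\ell/N)=o(\sigma)$. With overwhelming probability, therefore, $|J|\le8m$ and
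$$
\text{for every unit }e,\text{ each of }J\text{ and }A\text{ has at least }m/4\text{ members with }|\langle w_j,e\rangle|\ge c_1\sigma. \tag{6}
$$

Set $t=1/(R^2\sqrt m)$. By (6), $\sum_{j\in A}w_jw_j^\top\succeq(c_1^2\sigma^2m/4)I$. Hence the system
$$
\sum_{j\in A}v'_jw_j=t\sum_{j\in J}w_j
$$
is solvable. Its right side has norm $O(t\ell m)$, so its minimum-norm solution has $\|v'\|_2=O(t\ell\sqrt m/\sigma)$. Extend $v'$ by zero and put $v_Q=v'-2t\mathbf 1_J$. By (3),
$$
\|v_Q\|_2=O\big(\ell/(\sigma R^2)\big)\le\sigma/\ell .
$$
On $U$ the linear terms cancel, leaving
$$
\langle v_Q,y(x)\rangle=\text{constant}-t\sum_{j\in J}|z_j(x)| .
$$

For $x\in Q$, (4) bounds the sum by $8m(1+d\ell)\delta$. For $\|x'-q\|_\infty\ge R^5\delta$, apply (6) in the direction of $x'-q$ to get
$$
\sum_{j\in J}|z_j(x')|\ge\frac m4\,(c_1\sigma R^5-1)\,\delta .
$$
Since $\sigma R^5\ge N^\eta R^4$, the second sum exceeds the first by more than $R^4m\delta$. Finally, $tR^4m\delta=R^2\delta\sqrt m=R\varepsilon$. ∎

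*Proof of Theorem 1.* Lemmas 7–9 and Proposition 6 give the success probability. By (2), the cost is $O(N^{1+p}R^{cd})$ for an absolute constant $c$. Taking $c\ge10$ also covers the case $R>N^{1/10}$. Now use $R\le2N^\eta/\sigma$ and choose $\eta\le\gamma/(cd)$. ∎

## 5 From isolation to a sound and complete verifier

Search never checks (C2). To prove Theorem 2, we replace its polynomial scores by linear bounds that are valid on every input. The choice of $R$, and the treatment of $R>N^{1/10}$, are as in Section 4.

For a cell $Q$, let $H_Q$ be the affine function obtained from $\tilde g$ by fixing each ReLU in its phase at $q$. Put
$$
e_Q=\delta\sum_{j\text{ unstable on }Q}|\tilde a_j|\,\|\tilde w_j\|_1 .
$$
Then $|\tilde g-H_Q|\le e_Q$ on $Q$. The numbers $\max_{Q\cap X}H_Q\pm e_Q$ are therefore upper and lower bounds for $\max_{Q\cap X}\tilde g$.

Replace step 2 of Search by the following rule. Discard a cell if its upper bound is strictly below either the lower bound of a listed cell or a value already recorded in the same root. Keep all other cells. If a cell of the smallest side is kept, stop and enumerate the whole arrangement. A cell containing a maximizer for its root is never discarded, so the output is always correct.

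We now bound the expected number of kept cells. Work on the event that all parameters are $O(\ell)$ and that the conclusions of Lemmas 7 and 9 hold. Only coarse cells can be kept, so the final enumeration is not invoked. Every coarse cell has $e_Q=O(\ell^3m\delta)$.

The maximum of $\tilde g$ on $U\cap X$ has either been recorded or is attained in a listed cell. In both cases, (1) and the discarding rule show that a kept cell satisfies
$$
\max_{Q\cap X}g\ge\max_{U\cap X}g-O(\ell^3m\delta)-2N^{-2}\ge\max_{U\cap X}g-R\lambda\delta^2 . \tag{7}
$$

Let $\Delta$ be the least power of two that is at least $\lambda^{1/3}\delta^{4/3}$. Then $\Delta\ge\delta$, and the tolerance at side $\Delta$ is $R\lambda^{1/2}\Delta^{3/2}\ge R\lambda\delta^2$.

If $\Delta\le R^{-2}$, then by (7) the ancestor of side $\Delta$ of every kept cell is competitive. Lemma 5 bounds the expected number of kept cells of side $\delta$ in $U$ by $O(R^{5d})(\Delta/\delta)^d$. If $\Delta>R^{-2}$, the same bound holds because $U$ contains fewer than $(\Delta/\delta)^d$ such cells. The number is also at most $\delta^{-d}$. Taking a weighted geometric mean,
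$$
\min\{\Delta/\delta,\ 1/\delta\}\le\big(2(\lambda\delta)^{1/3}\big)^{3/4}\delta^{-1/4}\le2\lambda^{1/4}\le2(RN)^{1/4}.
$$

Summing over roots and side lengths gives expected cost $N^{1+d/4}R^{O(d)}$ on this event. Its complement has probability $N^{-\omega(1)}$, and the cost never exceeds $N^{O(d)}$. Enlarging the absolute constant $c$ if necessary and choosing $\eta\le\gamma/(cd)$ proves Theorem 2. ∎

## 6 Every fixed depth under fan-in noise

In this section implied constants may also depend on $\sigma$. Let $R$ be the least power of two that is at least $N^\eta$. In every root take
$$
\lambda=N,\qquad m=N\delta,\qquad\varepsilon=R\delta^{3/2}.
$$

For $f\in\mathbb R^n$ write $|f|_*=\|f\|_2/\sqrt n$. Let $\mathcal G$ be the coarsest dyadic grid in $[0,1]^d$ of mesh at most $N^{-L-3}$. It has polynomial size and contains the centers and corners of all cells. When the parameters are $O(\ell)$, the output and all preactivations are $O(\ell^{L+1}N^L)$-Lipschitz. This remains true after fixing the ReLU phases. Moving to a nearest grid point thus changes each of these functions by at most $N^{-2}$.

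### 6.1 Estimates for one layer

Condition on the layers before layer $i$. Its neurons are then independent. For any vector $f$ determined by the earlier layers, $W^i_jf$ is Gaussian, with mean in $[-|f|_*,|f|_*]$ and standard deviation $\sigma|f|_*$. Thus, with overwhelming probability,
$$
|W^i_jf|\le\ell\,|f|_* . \tag{8}
$$
The same holds for the output weights.

**Lemma 10 (Layer estimates).** With overwhelming probability the following hold for all $1\le i\le L$, all $x,x'\in\mathcal G$ and all cells.

1. $|y^i(x)|_*=O(1)$, and $|z^i_j(x')-z^i_j(x)|\le\ell^i\|x'-x\|_\infty$ for all $j$.
2. $|y^i(x')-y^i(x)|_*=\Omega(\|x'-x\|_\infty)$.
3. At most $O(\ell^L\max\{m,R\})$ indices $j$ have $|z^i_j(q)|\le2\ell^L\delta$.
4. If the cell is coarse, then $J^i=\{j:|z_j^i(q)|\le\delta\}$ has $O(m)$ members, and $\Omega(m)$ of them satisfy $z_j^i(x')-z^i_j(q)\ge\Omega(\|x'-q\|_\infty)$.

*Proof.* We use induction on $i$, conditioning on earlier layers that satisfy the claims. The input $y^0(x)=x$ has $|y^0(x)|_*\le1$ and
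$$
d^{-1/2}\|x'-x\|_\infty\le|y^0(x')-y^0(x)|_*\le\|x'-x\|_\infty .
$$

The coordinates of $z^i(x)$ are independent Gaussians with bounded means and variances. Concentration of the Gaussian norm gives the first part of claim 1. The second part follows from (8), because ReLU is 1-Lipschitz.

The bias noise makes the density of $z^i_j(q)$ at most $1/\sigma$. Chernoff bounds give claim 3 and the upper bound in claim 4.

For the lower bounds put $f=y^{i-1}(x')-y^{i-1}(x)$. The event $W^i_jf\ge|f|_*$ has probability at least $c_2=\mathbb P\{\sigma Z\ge2\}>0$. For a large enough constant $K$, the event $|W^i_jy^{i-1}(x)|\le K$ fails with probability at most $c_2/2$. Both events depend only on the weights. The density of the independent bias is bounded below on $[-K-1,K+1]$. Hence every interval $I\subseteq[-1,1]$ satisfies
$$
\mathbb P\big\{z^i_j(x)\in I,\ \ z^i_j(x')-z^i_j(x)\ge|f|_*\big\}=\Omega(|I|).
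$$

Take $I=[0,1]$. By a Chernoff bound, $\Omega(N)$ neurons have $y^i_j(x')-y^i_j(x)\ge|f|_*$. Since $|f|_*=\Omega(\|x'-x\|_\infty)$ by induction, this proves claim 2. Taking $x=q$ and $I=[-\delta,\delta]$ proves the rest of claim 4, with failure probability $e^{-\Omega(m)}\le e^{-\Omega(R)}$. There are polynomially many events in all. ∎

### 6.2 Proof of Theorem 3

*Condition (C1).* By (1) and claim 1, a neuron unstable on $Q$ has $|z^i_j(q)|\le2\ell^L\delta$. If $Q$ is not coarse, claim 3 bounds the number of such neurons by $O(\ell^LR)\le R^2$.

*Condition (C2).* Fix a coarse cell. Let $D^i$ be the diagonal matrix with entries $\mathbf 1\{z^i_j(q)>0\}$. Define affine maps by $\hat y^0(x)=x$ and $\hat y^i=D^i(W^i\hat y^{i-1}+b^i)$. Then
$$
y^i-\hat y^i=\big(\operatorname{ReLU}(z^i)-D^iz^i\big)+D^iW^i\big(y^{i-1}-\hat y^{i-1}\big).
$$
At a grid point of $Q$, the first term has $O(\ell^Lm)$ nonzero coordinates, each at most $\ell^L\delta$, by claims 1 and 3. Its $|\cdot|_*$-norm is thus $O(\ell^{3L/2}\delta^{3/2})$.

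The vector $y^{i-1}-\hat y^{i-1}$ is determined by the earlier layers. So (8) bounds the norm of the second term by $\ell\,|y^{i-1}-\hat y^{i-1}|_*$. Iterate this bound, apply (8) to the output weights, and extend from the grid. With overwhelming probability,
$$
\big|g-a_0-\langle a,\hat y^L\rangle\big|=O(\ell^{5L/2}\delta^{3/2}+N^{-2})\le\varepsilon\qquad\text{on }Q .
$$

*Condition (C3).* Put $t=1/(R\sqrt{Nm})$ and $v_Q=-t\mathbf 1_{J^L}$. Then $\|v_Q\|_2=O(1/(R\sqrt N))\le s/\ell$.

For $x\in Q$, claims 1 and 4 give $\sum_{j\in J^L}y_j(x)=O(\ell^Lm\delta)$. If $\|x'-q\|_\infty\ge R^5\delta$, claim 4 at a grid point nearest to $x'$ gives $\sum_{j\in J^L}y_j(x')=\Omega(R^5m\delta)$, since all terms are nonnegative. Therefore
$$
\langle v_Q,y(x)-y(x')\rangle=\Omega(tR^5m\delta)=\Omega(R^4\delta^{3/2})>R\varepsilon .
$$

Proposition 6 now applies. By (2), choosing $\eta$ to be a small enough multiple of $\gamma/(dL)$ gives the stated cost. ∎

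## 7 Small noise and a second hidden layer preserve hardness

We use the following consequence of randomized ETH. There is $c_0>0$ such that, for every sufficiently large $d$, no bounded-error algorithm decides in time $O(n^{c_0d})$ whether an $n$-vertex graph has a $d$-clique. This is the fixed-$d$ form of the bound of Chen et al. (2006). It follows from the deterministic reduction of 3-coloring on $v$ vertices to $d$-clique on at most $d\,3^{\lceil v/d\rceil}$ vertices (Cygan et al., 2015, Chapter 14).

### 7.1 A clique network with an inverse-polynomial margin

The construction follows the Sidon-set reduction of Froese et al. (2026). We include it because we need explicit bounds on its coefficients and its margin.

Give vertex $v\in\{1,\dots,n\}$ the label $\pi_v=v+2nv^2$, and put $K=4n^3$. The sum $\pi_u+\pi_v$ determines $u+v$ and $u^2+v^2$, and hence the unordered pair. Let
$$
T(t)=\operatorname{ReLU}(8t+1)-2\operatorname{ReLU}(8t)+\operatorname{ReLU}(8t-1)=\max\{0,1-8|t|\}.
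$$
For a graph with edge set $E$, define on $[0,1]^d$
$$
f(x)=\sum_i\sum_vT(Kx_i-\pi_v)+\sum_{i<j}\sum_{uv\in E}T(Kx_i+Kx_j-\pi_u-\pi_v).
$$
Each of the $D=d+\binom d2$ inner sums lies in $[0,1]$, because its terms have disjoint supports. A $d$-clique $v_1,\dots,v_d$ gives $f=D$ at $x_i=\pi_{v_i}/K$.

Conversely, suppose $f(x)>D-1$. Then every inner sum is positive. Each $Kx_i$ is within $1/8$ of a label $\pi_{v_i}$. Each integer $\pi_{v_i}+\pi_{v_j}$ is then within $3/8$ of the label sum of an edge, and so equals it. Hence $v_1,\dots,v_d$ is a clique.

By positive homogeneity, $f_0=f/(34K)$ can be written as
$$
f_0(x)=\sum_{j=1}^{N_0}\beta_j\operatorname{ReLU}(\zeta_j(x)),\qquad
\zeta_j(x)=\sum_{i=0}^d\zeta_{ji}x_i,\qquad x_0=1,
$$
with $N_0=O(n^2)$ and all coefficients in $[-1,1]$. Put
$$
\tau_0=\frac{D-1/2}{34K},\qquad \Gamma=\frac1{68K}=\Theta(n^{-3}).
$$
The maximum of $f_0$ is $\tau_0+\Gamma$ if there is a clique, and at most $\tau_0-\Gamma$ otherwise.

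### 7.2 Proof of Theorem 4

*One hidden layer.* Take $r=n^{\lceil6/\alpha\rceil}$ copies of each neuron and use the threshold $r\tau_0$. Then $N=rN_0=O(n^{9/\alpha})$ and $\sigma\le n^{-6}$. Noise and rounding change the contribution of a neuron by at most $|\tilde a-\bar a||\tilde z|+|\bar a||\tilde z-\bar z|$. The supremum of this quantity over the cube has expectation $O(\sigma)$. The expected uniform change of the output is therefore $O(rN_0\sigma)=o(r\Gamma)$. By Markov's inequality, the answer is preserved with probability $1-o(1)$.

*Two hidden layers.* Put
$$
r_1=N_0n^{11},\qquad r_2=2(d+1)n^{11},\qquad N=2(d+1)r_1=N_0r_2=O(n^{13}).
$$
The first layer has $r_1$ copies of each of $\operatorname{ReLU}(x_i)$ and $\operatorname{ReLU}(-x_i)$, for $0\le i\le d$. The second layer has $r_2$ copies of each neuron $j$ of $f_0$. Such a copy has weight $\pm\zeta_{ji}$ from every copy of $\operatorname{ReLU}(\pm x_i)$, bias zero, and output weight $\beta_j$. The base network computes $r_1r_2f_0$, and we use the threshold $r_1r_2\tau_0$.

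For a centered Gaussian $\xi$, symmetry gives
$$
\mathbb E\operatorname{ReLU}(x_i+\xi)-\mathbb E\operatorname{ReLU}(-x_i+\xi)=x_i .
$$
Each perturbed second-layer preactivation thus has mean exactly $r_1\zeta_j(x)$. Apart from its bias, it is a sum of $N$ independent products of two variables with bounded subgaussian norm. Apply Bernstein's inequality for subexponential variables on a grid of mesh $1/N$, and use the Lipschitz bound $O(N\ell^2)$. With overwhelming probability, every such preactivation is uniformly within $O(\sqrt N\ell)$ of its mean.

Replacing all these preactivations by their means changes the output by $O(N^{3/2}\ell^2)$. After this replacement, the noise in the output layer contributes a centered Gaussian of standard deviation $O(N^{3/2})$ at each point. The same grid bounds it uniformly by $O(N^{3/2}\ell)$. Together with (1), this gives
$$
\sup_x|\tilde g(x)-r_1r_2f_0(x)|=O(N^{3/2}\ell^2)
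$$
with overwhelming probability. The margin is $r_1r_2\Gamma=\Omega(N^2n^{-5})=\Omega(N^{17/11})$, which is larger. The answer is again preserved with probability $1-o(1)$.

*The reduction.* In both cases the rounded network can be sampled within total variation $o(1)$ in time $N^{O(1)}$, with an absolute exponent. It suffices to truncate each Gaussian at $\ell$ standard deviations and tabulate the probabilities of its rounded values, as in Soltanalian (2026). An algorithm of type (a) or (b) would then decide $d$-clique with probability $2/3-o(1)$, which repetition amplifies. For $c'=c_0/20$ and large $d$, the total time is $O(n^{c_0d})$. This contradicts randomized ETH. ∎

## 8 Related work

**Exact ReLU verification.** Worst-case hardness for small or shallow networks is due to Katz et al. (2017), Sälzer and Lange (2021), and Froese et al. (2025). The closest worst-case result is that of Froese et al. (2026), who show that region enumeration has the right exponent up to a constant factor under ETH. Splitting the input box and pruning by linear bounds, as in Section 5, is an established method (Wang et al., 2018; Bunel et al., 2020). The contribution there is its smoothed analysis. Hanin and Rolnick (2019) used bias randomness to bound the density of activation boundaries, and our counts of unstable neurons rest on the same idea.

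**Smoothed complexity.** The framework is due to Spielman and Teng (2004). Soltanalian (2026) applied it to exact verification, and the margin argument for Theorem 4(a) follows his. Beier and Vöcking (2006) used isolation under random objective coefficients to turn pseudopolynomial algorithms into smoothed polynomial ones. Small numbers do not help in our problem, since the hard networks of Section 7.1 already need only logarithmic precision. Lemma 5 instead gives isolation at each spatial scale. Chandrasekaran et al. (2024) use Gaussian smoothing to obtain polynomial approximations for learning low-dimensional concepts, where the objective is approximate.

**Optimization of random functions.** Counting near-optimal cells is the basis of the analysis of optimistic optimization by Munos (2011). Grill et al. (2018) bounded this count for Brownian motion on an interval, using Brownian meanders. Du and Kearfott (1994) observed that higher-order bounds reduce the number of surviving boxes in branch-and-bound. The split into a smooth mean and a local empirical fluctuation is familiar from Kim and Pollard (1990). The change of measure in Lemma 5 is the finite-dimensional Cameron–Martin formula, and related small shifts yield fluctuation lower bounds in Chatterjee (2019). Our addition is to construct the shifts from the neurons of a finite, adversarially centered network, at every scale down to the one where exact enumeration is cheap.

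## 9 Limitations and conclusion

The algorithms solve the perturbed instance. They do not find the maximum of the base network. Theorems 1 and 3 do not certify optimality, and we do not obtain a sound and complete verifier whose exponent is independent of $d$. The proofs use noise on all edges of a fully connected network and logarithmically many bits of precision. Clipping is covered only through the additive term in Section 2.

In Theorem 3 the noise in a single weight is typically much larger than that weight's base value, and we do not track the dependence on $\sigma$. The constants throughout grow quickly with $d$ and $1/\gamma$, so the results are asymptotic.

For one hidden layer and algorithms that may err with small probability, the results identify when noise removes the input dimension from the exponent. Noise of size $N^{-o(1)}$ is enough to make exact maximization almost linear in $N$ for every bounded base network. Under randomized ETH, polynomially small noise is not enough, and a second hidden layer can average away any fixed amount of absolute noise.

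## References

- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.
- R. Bunel, J. Lu, I. Turkaslan, P. Torr, P. Kohli, and M. P. Kumar. Branch and bound for piecewise linear neural network verification. *JMLR*, 2020.
- G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024. arXiv:2407.00966.
- S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 2019.
- J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 2006.
- M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.
- K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 1994.
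- V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. *ICLR*, 2026. Extended version arXiv:2509.22849.
- V. Froese, M. Grillo, and M. Skutella. Complexity of injectivity and verification of ReLU neural networks. *COLT*, 2025.
- J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018. arXiv:1901.04884.
- B. Hanin and D. Rolnick. Complexity of linear regions in deep networks. *ICML*, 2019.
- G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.
- J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- M. Sälzer and M. Lange. Reachability is NP-complete even for the simplest neural networks. *Reachability Problems*, 2021. arXiv:2108.13179.
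- M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
- A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
- S. Wang, K. Pei, J. Whitehouse, J. Yang, and S. Jana. Formal security analysis of neural networks using symbolic intervals. *USENIX Security*, 2018.
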